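\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\pr}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bPhi}{\overline{\Phi}}

\title{A short proof of the self-normalized Cram\'er type\\
moderate deviation theorem for the maximum of sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider independent, centered, non-degenerate random variables $X_1,X_2,\ldots$ with partial sums $S_k$, and put $V_n^2=\sum_{i=1}^nX_i^2$. Liu, Shao and Wang proved that $\pr(\max_{1\le k\le n}S_k\ge xV_n)/(1-\Phi(x))\to2$ uniformly over a moderate deviation range, under Lyapunov's condition of order $2+r$, $0<r\le1$, and an additional condition on the moments of the last summands. For identically distributed variables with a finite third moment, the range is $0\le x\le o(n^{1/6})$. We give a short proof whose only non-elementary tool is the classical Berry--Esseen inequality. The proof also shows that the additional condition can be dropped.
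\end{abstract}

\section{Introduction and main results}

Throughout, $X_1,X_2,\ldots$ are independent and non-degenerate, with mean zero and finite variance. Write
\[
S_n=\sum_{i=1}^nX_i,\qquad V_n^2=\sum_{i=1}^nX_i^2,\qquad B_n^2=\sum_{i=1}^n\E X_i^2,
\]
and let $\bPhi=1-\Phi$ be the standard normal tail. Dividing $S_n$ by $V_n$ instead of $B_n$ limits the influence of large summands, so that relative approximations of the tail survive without exponential moments. For i.i.d.\ variables with a finite third moment, Shao \cite{Shao99} showed that $\pr(S_n\ge xV_n)/\bPhi(x)\to1$ uniformly in $0\le x\le o(n^{1/6})$. Jing, Shao and Wang \cite{JSW03} extended this, with error bounds, to variables with different distributions. Here and below, ``uniformly in $0\le x\le o(c_n)$'' means uniformly on $[0,x_n]$ for every positive sequence $x_n=o(c_n)$.

For the maximum of the partial sums, the reflection principle suggests that
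\begin{equation}\label{eq:main}
\lim_{n\to\infty}\frac{\pr(\max_{1\le k\le n}S_k\ge xV_n)}{\bPhi(x)}=2.
\end{equation}
With $B_n$ in place of $V_n$, this question was studied by Aleshkyavichene \cite{Ale79} under an exponential moment assumption. Hu, Shao and Wang \cite{HSW09} obtained \eqref{eq:main}, uniformly in $0\le x\le o(n^{1/6})$, for i.i.d.\ variables with a finite fourth moment. Liu, Shao and Wang \cite{LSW13} showed that three moments are enough, as a special case of the following theorem. Our aim is to give a short proof of their result.

\begin{theorem}[{\cite[Theorem 1]{LSW13}}]\label{th:1}
Let $0<r\le1$. If $\sup_k\E|X_k|^{2+r}<\infty$ and $\inf_k\E X_k^2>0$, then the convergence \eqref{eq:main} is uniform in $0\le x\le o(n^{r/(4+2r)})$.
\end{theorem}

To describe the general form of the result, put $L_{n,r}=\sum_{i=1}^n\E|X_i|^{2+r}$ and $d_{n,r}=B_n/L_{n,r}^{1/(2+r)}$. Theorem 2 of \cite{LSW13} gives \eqref{eq:main} uniformly in $0\le x\le\min\{B_n,o(d_{n,r})\}$, provided that $d_{n,r}\to\infty$ and, for some $\delta,\tau>0$,
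\begin{equation}\label{eq:extra}
\max_{1\le k\le n}\frac{\sum_{j=k}^n\E|X_j|^{2+r}}{\sum_{j=k}^n\E X_j^2}\le\frac{\tau L_{n,r}^{r/(2+r)}}{d_{n,r}^{\delta}}.
\end{equation}
Our proof needs neither \eqref{eq:extra} nor the restriction $x\le B_n$.

\begin{theorem}\label{th:2}
Let $0<r\le1$. If every $\E|X_k|^{2+r}$ is finite and $d_{n,r}\to\infty$, then the convergence \eqref{eq:main} is uniform in $0\le x\le o(d_{n,r})$.
\end{theorem}

Both theorems come from an inequality for fixed $n$. For $x\ge0$ define
\begin{equation}\label{eq:Delta}
y=\max(x,1),\qquad \xi_i=\frac{yX_i}{B_n},\qquad \Delta_{n,x}=\sum_{i=1}^n\E\min(\xi_i^2,|\xi_i|^3).
\end{equation}

\begin{theorem}\label{th:3}
There are absolute constants $A,c>0$ such that, whenever $x\ge0$ and $\Delta_{n,x}\le c$,
\[
\biggl|\frac{\pr(\max_{1\le k\le n}S_k\ge xV_n)}{\bPhi(x)}-2\biggr|\le A\,\Delta_{n,x}^{1/4}.
\]
\end{theorem}

\begin{remark}
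The corresponding bound in \cite[Proposition 1]{LSW13}, which holds for $x\ge2$ under further conditions, is of order $x^{-\min(1/4,\delta/20)}+\Delta_{n,x}^{1/9}$. For i.i.d.\ variables with a finite moment of order $2+r$, S.-H.~Liu, Shao, Shi and Xu \cite{LSSX26} recently obtained the sharp order $\Delta_{n,x}$ for $0\le x\le d_{n,r}$. They compare the maximum with $|S_n|$ by means of a reflected random walk and Fourier estimates. Theorem~\ref{th:3} does not recover their rate, but it does not require identical distributions.
\end{remark}

In Section~\ref{sec:2} the theorems are reduced to two propositions, which are proved in Sections~\ref{sec:3} and~\ref{sec:4}. The letter $A$ stands for an absolute constant whose value may change, and all constants implied by $O(\cdot)$ are absolute. The one outside theorem that we use is the Berry--Esseen inequality \cite[Chapter V]{Pet75}: if $U$ is the sum of finitely many independent variables $\eta_i$ with finite third moments, and $\sigma^2=\Var\,U>0$, then
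\begin{equation}\label{eq:BE}
\sup_u\bigl|\pr(U-\E U\le u\sigma)-\Phi(u)\bigr|\le A\sigma^{-3}\sum_i\E|\eta_i|^3.
\end{equation}
(The moments on the right need not be centered, because $\E|\eta_i-\E\eta_i|^3\le8\E|\eta_i|^3$.)

\section{Proofs of theorems}\label{sec:2}

\begin{proof}[Proofs of Theorems \ref{th:1} and \ref{th:2}]
Since $\min(u^2,|u|^3)\le|u|^{2+r}$, we have $\Delta_{n,x}\le(\max(x,1)/d_{n,r})^{2+r}$. Hence Theorem~\ref{th:3} implies Theorem~\ref{th:2}. Under the hypotheses of Theorem~\ref{th:1}, $d_{n,r}$ is bounded below by a positive multiple of $n^{1/2-1/(2+r)}=n^{r/(4+2r)}$, so Theorem~\ref{th:2} applies.
\end{proof}

The plan for Theorem~\ref{th:3} is as follows. After truncation, self-normalization lowers the level that the partial sums must reach by at most a random amount $R$, which records the number of large summands and the fluctuation of the sum of squares. An exponential of $R$ is bounded by a sum of two products of independent factors. Each product, once normalized, is the density of a new probability measure under which the truncated summands remain independent and have almost the same moments. A single estimate for the ordinary maximum of bounded variables therefore gives the main term when applied under $\pr$, and the error term when applied under the two new measures.

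This second use of the estimate is, to our knowledge, the new step. It replaces the block decompositions of \cite[Sections 3 and 4]{LSW13}, which is where \eqref{eq:extra} is used, and it makes a separate treatment of bounded $x$ unnecessary. The other ingredients are known. Truncation at a small multiple of $B_n/x$ and the approximate reflection argument are taken from \cite{LSW13}. Removing large summands by the Cauchy--Schwarz inequality is a device of \cite[p.~2181]{JSW03}. It is iterated in \cite{LSW13}, and in \cite[Section 4]{LSSX26} it is applied to all large summands at once and combined with an exponential moment of their number. Changes of measure involving the squares $X_i^2$ are standard in this subject; see \cite{Shao99,JSW03}.

We first state the estimate for bounded variables. For $y\ge1$ put
\[
g(b)=y^{-1}e^{y^2/2-b},\qquad b\in\mathbb R.
\]
Because $u^2/(2y^2)\ge u-y^2/2$, the $N(0,y^2)$ density is everywhere at most $g$. Integration gives, for all real $b$ and $t$,
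\begin{equation}\label{eq:gauss}
\bPhi(b/y)\le g(b),\qquad \bigl|\bPhi((b+t)/y)-\bPhi(b/y)\bigr|\le|e^{-t}-1|\,g(b).
\end{equation}
Note also that $g(b+t)=e^{-t}g(b)$.

\begin{proposition}\label{prop:1}
There is an absolute constant $\eps_0\in(0,1/6]$ with the following property. Let $y\ge1$ and $0<\eps\le\eps_0$, and let $Y_1,\ldots,Y_n$ be independent variables with $|Y_i|\le\eps$ and
\begin{equation}\label{eq:H}
\sum_i|\E Y_i|\le15\eps,\qquad\Bigl|\sum_i\E Y_i^2-y^2\Bigr|\le15\eps,\qquad\sum_i\E|Y_i|^3\le15\eps^4.
\end{equation}
Put $T_0=0$, $T_k=Y_1+\cdots+Y_k$ and $M=\max_{0\le k\le n}T_k$. Then
\begin{align}
\pr(M\ge b)&=2\bPhi(b/y)+O(\eps)g(b)&&\text{for all }b\ge-\eps,\label{eq:asym}\\
\pr(M\ge b)&\le Ag(b)&&\text{for all }b\in\mathbb R.\label{eq:upper}
\end{align}
\end{proposition}

Now fix $n$ and $x\ge0$ with $\Delta_{n,x}\le c:=\eps_0^4$. With $y$ and $\xi_i$ as in \eqref{eq:Delta}, set
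\[
\eps=\Delta_{n,x}^{1/4},\qquad I_i=\mathbf 1\{|\xi_i|>\eps\},\qquad Y_i=\xi_i(1-I_i),
\]
and form $T_k$ and $M$ from these $Y_i$. The quantity $\min(\xi_i^2,|\xi_i|^3)$ equals $|Y_i|^3$ when $I_i=0$, and it is at least $\eps\xi_i^2\ge\eps^2|\xi_i|\ge\eps^3$ when $I_i=1$. Since $\E\xi_i=0$ and $\sum_i\E\xi_i^2=y^2$, it follows that
\begin{equation}\label{eq:mom}
\sum_i\E I_i\le\eps,\quad\ \sum_i|\E Y_i|\le\eps^2,\quad\ \Bigl|\sum_i\E Y_i^2-y^2\Bigr|\le\eps^3,\quad\ \sum_i\E|Y_i|^3\le\eps^4.
\end{equation}
In particular, \eqref{eq:H} holds. Finally, define
\[
N=\sum_iI_i,\qquad W=\Bigl(\sum_iY_i^2\Bigr)^{1/2},\qquad R=N+\frac{|W^2-y^2|}{\eps}.
\]
The second proposition says that \eqref{eq:upper} remains true when the large weight $\eps^{-R}$ is inserted.

\begin{proposition}\label{prop:2}
In this setting, $\E[\eps^{-R};\,M\ge b]\le Ag(b)$ for all $b\in\mathbb R$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:3}]
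Put $a=xy$ and
\[
\mathcal E=\Bigl\{\max_{1\le k\le n}S_k\ge xV_n\Bigr\},\qquad\mathcal F=\{R\ge1,\ M\ge a-R\}.
\]
The event $\mathcal E$ is unchanged if every $X_i$ is replaced by $\xi_i$. We claim that
\begin{equation}\label{eq:sandwich}
\{M\ge a+\eps\}\setminus\mathcal F\ \subseteq\ \mathcal E\ \subseteq\ \{M\ge a-\eps\}\cup\mathcal F.
\end{equation}

Suppose first that $R<1$. Then $N=0$, so $\mathcal E$ occurs exactly when $\max_{1\le k\le n}T_k\ge xW$. Moreover,
\[
|xW-a|=\frac{x\,|W^2-y^2|}{W+y}\le\eps.
\]
Both inclusions follow in this case. (For the first, note that a positive maximum $M$ is attained at some $k\ge1$.)

Suppose next that $R\ge1$. The event on the left of \eqref{eq:sandwich} then cannot occur, and we must show that $\mathcal E$ implies $M\ge a-R$. This is clear if $R\ge a$, because $M\ge0$. Otherwise $a>1$, which forces $y=x$, $a=x^2$ and $N\le R<x^2$. Let $H=(\sum_i\xi_i^2I_i)^{1/2}$. On $\mathcal E$, two applications of the Cauchy--Schwarz inequality give
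\[
\sqrt{x^2-N}\,W+\sqrt N\,H\le x\sqrt{W^2+H^2}\le\max_{1\le k\le n}\sum_{i\le k}\xi_i\le M+\sqrt N\,H.
\]
Both $x^2-N$ and $W^2$ are at least $x^2-R>0$. Hence $M\ge x^2-R$, and \eqref{eq:sandwich} is proved.

Split $\mathcal F$ according to the integer part of $R$. Markov's inequality, Proposition~\ref{prop:2} and $\eps\le1/6$ yield
\[
\pr(\mathcal F)\le\sum_{j\ge1}\pr(R\ge j,\ M\ge a-j-1)\le A\sum_{j\ge1}\eps^je^{j+1}g(a)=O(\eps)g(a).
\]
By \eqref{eq:asym} and \eqref{eq:gauss}, $\pr(M\ge a\pm\eps)=2\bPhi(x)+O(\eps)g(a)$. Thus \eqref{eq:sandwich} gives
\[
\pr(\mathcal E)=2\bPhi(x)+O(\eps)g(a).
\]
Finally, $g(a)\le A\bPhi(x)$. For $x\ge1$ this is the usual lower bound for the normal tail, since $g(a)=x^{-1}e^{-x^2/2}$. For $x<1$ we have $g(a)\le e^{1/2}$ and $\bPhi(x)\ge\bPhi(1)$.
\end{proof}

\section{Proof of Proposition \ref{prop:1}}\label{sec:3}

We estimate the tail of $T_n$ by Cram\'er's conjugate method, and then pass to $M$ by L\'evy's first passage argument. The constant $\eps_0$ is taken small enough for the estimates below.

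\medskip\noindent\emph{The tail of the sum.} We show that
\begin{equation}\label{eq:cramer}
\pr(T_n\ge b)=\bPhi(b/y)+O(\eps)g(b)\qquad\text{for all }b\in\mathbb R.
\end{equation}
Estimates of this kind are classical (compare \cite{Sak91}), and the proof is the usual one. Put $v_i=\E Y_i^2$ and $\delta_i=|\E Y_i|+\E|Y_i|^3$. Then $v_i^2\le\E Y_i^4\le\delta_i\le1$, and $\sum_i\delta_i=O(\eps)$ by \eqref{eq:H}. Taylor's formula gives
\[
\E e^{Y_i}=1+v_i/2+O(\delta_i),\qquad\E Y_ie^{Y_i}=v_i+O(\delta_i),\qquad\E Y_i^2e^{Y_i}=v_i+O(\delta_i).
\]
Let $\widetilde\pr$ have density $e^{T_n}/\E e^{T_n}$ with respect to $\pr$. The $Y_i$ are independent under $\widetilde\pr$. As $e^{-1}\le e^{Y_i}\le e$, the expansions show that $\log\E e^{Y_i}=v_i/2+O(\delta_i)$, and that under $\widetilde\pr$ both the mean and the variance of $Y_i$ are $v_i+O(\delta_i)$. Also $\widetilde\E|Y_i|^3\le e^2\delta_i$. Summing over $i$, we obtain
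\[
\E e^{T_n}=e^{y^2/2+O(\eps)},\qquad\mu:=\widetilde\E T_n=y^2+O(\eps),\qquad\sigma^2:=\widetilde\Var\,T_n=y^2+O(\eps).
\]
By \eqref{eq:BE}, the distribution function of $T_n$ under $\widetilde\pr$ is uniformly within $O(\eps/y^3)$ of that of $N(\mu,\sigma^2)$. Since $\Phi'(u)$ and $u\Phi'(u)$ are bounded, the latter is uniformly within $O(|\mu-y^2|/y+|\sigma/y-1|)=O(\eps/y)$ of the distribution function of a variable $G\sim N(y^2,y^2)$. Therefore
\begin{align*}
\widetilde\E[e^{-T_n};\,T_n\ge b]&=\int_b^\infty e^{-u}\,\widetilde\pr(b\le T_n\le u)\,du\\
&=\E[e^{-G};\,G\ge b]+O(\eps/y)e^{-b}
=e^{-y^2/2}\bigl\{\bPhi(b/y)+O(\eps)g(b)\bigr\}.
\end{align*}
Multiplying by $\E e^{T_n}$ and using $\bPhi(b/y)\le g(b)$ proves \eqref{eq:cramer}.

\medskip\noindent\emph{Reflection.} For $0\le k\le n$ let $U_k=T_n-T_k$. Since $|\E U_k|\le15\eps$, we have, for either sign,
\begin{equation}\label{eq:median}
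\pr(\pm U_k\ge16\eps)\le\pr\bigl(\pm(U_k-\E U_k)\ge\eps\bigr)\le\tfrac12+A\eps.
\end{equation}
The last step follows from Chebyshev's inequality if $\Var\,U_k\le\eps^2/2$. Otherwise it follows from \eqref{eq:BE}, whose right side is then $O(\eps^4/\eps^3)$.

Let $b\ge-\eps$, and let $\nu$ be the first $k\in\{0,\ldots,n\}$ with $T_k\ge b$, if there is one. The events $\{\nu=k\}$ partition $\{M\ge b\}$. The event $\{\nu=k\}$ is independent of $U_k$, and on it $b\le T_k\le b+\eps$. Hence \eqref{eq:median} gives
\begin{align}
\pr(T_n\ge b-16\eps)&\ge\sum_{k=0}^n\pr(\nu=k)\,\pr(U_k>-16\eps)\ge(\tfrac12-A\eps)\,\pr(M\ge b),\label{eq:refl}\\
\pr(T_n\ge b+17\eps)&\le\sum_{k=0}^n\pr(\nu=k)\,\pr(U_k\ge16\eps)\le(\tfrac12+A\eps)\,\pr(M\ge b).\notag
\end{align}
By \eqref{eq:cramer} and \eqref{eq:gauss}, both left sides equal $\bPhi(b/y)+O(\eps)g(b)$. Since $\bPhi(b/y)\le g(b)$, this proves \eqref{eq:asym}. Inequality \eqref{eq:refl} uses only that $T_k\ge b$ on $\{\nu=k\}$. It therefore holds for every real $b$, and gives \eqref{eq:upper}. \qed

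\section{Proof of Proposition \ref{prop:2}}\label{sec:4}

Because $\log(1/\eps)\le1/\eps$, we have $\eps^{-R}\le\eps^{-N}\exp(\eps^{-2}|W^2-y^2|)$. It is therefore enough to prove, for each of the two values $\theta=\pm\eps^{-2}$, that
\begin{equation}\label{eq:goal}
\E\bigl[\eps^{-N}e^{\theta(W^2-y^2)};\,M\ge b\bigr]\le Ag(b).
\end{equation}
Put $w_i=\eps^{-I_i}e^{\theta Y_i^2}$, and let $\Q$ have density $\prod_i(w_i/\E w_i)$ with respect to $\pr$. Each $w_i$ is a function of $X_i$ alone, so the $Y_i$ are independent under $\Q$. The left side of \eqref{eq:goal} equals
\begin{equation}\label{eq:factor}
\Bigl(e^{-\theta y^2}\prod_i\E w_i\Bigr)\,\Q(M\ge b).
\end{equation}

If $I_i=1$, then $Y_i=0$ and $w_i=1/\eps$. If $I_i=0$, then $w_i=e^{\theta Y_i^2}$ with $|\theta Y_i^2|\le1$. For $|u|\le1$ we have $|e^u-1|\le2|u|$ and $e^u\le1+u+u^2$. In both cases, therefore,
\begin{equation}\label{eq:w}
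w_i\ge e^{-1},\qquad|w_i-1|\le\frac{2Y_i^2}{\eps^2}+\frac{I_i}{\eps},\qquad w_i\le1+\theta Y_i^2+\frac{|Y_i|^3}{\eps^3}+\frac{I_i}{\eps}.
\end{equation}
The last of these bounds and \eqref{eq:mom} give
\[
\prod_i\E w_i\le\exp\Bigl(\theta\sum_i\E Y_i^2+\eps+1\Bigr)\le e^{\theta y^2+3}.
\]
So the first factor in \eqref{eq:factor} is at most $e^3$.

To bound the second factor, we check \eqref{eq:H} under $\Q$. Since $w_i\le e$ whenever $Y_i\ne0$,
\[
\sum_i\E_{\Q}|Y_i|^3\le e^2\sum_i\E|Y_i|^3\le15\eps^4.
\]
For $p=1,2$ we have $|Y_i|^p\le|Y_i|$, and \eqref{eq:w} yields
\begin{align*}
\bigl|\E_{\Q}Y_i^p-\E Y_i^p\bigr|&=\frac{\bigl|\E[(Y_i^p-\E Y_i^p)(w_i-1)]\bigr|}{\E w_i}\\
&\le e\,\E\Bigl[(|Y_i|+\E|Y_i|)\Bigl(\frac{2Y_i^2}{\eps^2}+\frac{I_i}{\eps}\Bigr)\Bigr]
\le e\Bigl(\frac{4\E|Y_i|^3}{\eps^2}+\E I_i\Bigr).
\end{align*}
In the last step we used $\E|Y_i|\,\E Y_i^2\le\E|Y_i|^3$, $Y_iI_i=0$ and $\E|Y_i|\le\eps$. By \eqref{eq:mom}, these bounds sum over $i$ to at most $e(4\eps^2+\eps)\le14\eps$. Together with \eqref{eq:mom}, this gives the first two conditions of \eqref{eq:H} under $\Q$.

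Proposition~\ref{prop:1} thus applies under $\Q$, and \eqref{eq:upper} gives $\Q(M\ge b)\le Ag(b)$ for every real $b$. This proves \eqref{eq:goal}. \qed

\begin{thebibliography}{9}

\bibitem{Ale79}
Aleshkyavichene, A.K. (1979). Probabilities of large deviations for the maximum of sums of independent random variables. \emph{Theory Probab. Appl.} \textbf{24} 16--33.

\bibitem{HSW09}
Hu, Z., Shao, Q.-M. and Wang, Q. (2009). Cram\'er type moderate deviations for the maximum of self-normalized sums. \emph{Electron. J. Probab.} \textbf{14} 1181--1197.

\bibitem{JSW03}
Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Ann. Probab.} \textbf{31} 2167--2215.

\bibitem{LSSX26}
Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Sharp Cram\'er-type moderate deviation bounds for the self-normalized maximum of partial sums. Preprint, arXiv:2610.21975.

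\bibitem{LSW13}
Liu, W., Shao, Q.-M. and Wang, Q. (2013). Self-normalized Cram\'er type moderate deviations for the maximum of sums. \emph{Bernoulli} \textbf{19} 1006--1027. arXiv:1307.6044.

\bibitem{Pet75}
Petrov, V.V. (1975). \emph{Sums of Independent Random Variables}. Springer, Berlin.

\bibitem{Sak91}
Sakhanenko, A.I. (1991). Estimates of Berry--Esseen type for the probabilities of large deviations. \emph{Siberian Math. J.} \textbf{32} 647--656.

\bibitem{Shao99}
Shao, Q.-M. (1999). A Cram\'er type large deviation result for Student's $t$-statistic. \emph{J. Theoret. Probab.} \textbf{12} 385--398.

\end{thebibliography}

\end{document}
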